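# Limits of Graphical Criteria for Cumulant Ranks under Measurement Error and Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints are useful in causal discovery because they can be read off a graph: the generic rank of a cross-covariance matrix is the size of a smallest trek separator. For linear non-Gaussian models with measurement error, Dai, Spirtes and Zhang stack higher-order cumulant slices below the covariance and state a vertex cut formula for the rank of the stack. We show that this formula fails on eight vertices, and we prove lower bounds against possible replacements. At every order $k\ge3$, these ranks encode the nullity of an arbitrary symbolic matrix. Unconditionally, no criterion based on the sizes of monadic second-order definable separators is exact, and a cut criterion on tuples of vertices needs dimension $\Omega(N)$ on $N$-vertex graphs. Moreover, recognizing rank deficiency is equivalent to symbolic determinant identity testing, so any efficiently checkable criterion would imply new circuit lower bounds. All three results hold for graphs with at most two directed paths between any two vertices. With at most one path, the original formula is correct.

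## 1 Introduction

Constraint-based causal discovery rests on theorems that translate properties of a distribution into properties of a graph. Conditional independence corresponds to d-separation, and in linear models low covariance rank corresponds to trek separation [19]. Rank constraints matter especially when variables are recorded with error, which destroys most conditional independences but preserves covariances between distinct variables. Higher-order cross-cumulants are preserved too, so one would like a similar translation for them.

We work with a linear non-Gaussian acyclic model [18] on a directed acyclic graph (DAG) $G$ with vertex set $V$:

$$\tilde X=A\tilde X+\tilde E=B\tilde E,\qquad B=(I-A)^{-1},\qquad X=\tilde X+E .$$

The components of the noise $\tilde E$ and of the measurement error $E$ are mutually independent and have finite moments. The entry $B_{z,a}$ sums the weights of the directed paths from $a$ to $z$.

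Dai, Spirtes and Zhang [6] recover causal order information in this model from their Transformed Independent Noise function $\operatorname{TIN}(Z,Y)$. One of their estimators stacks cumulant slices until the rank stops growing. They state that the generic rank at each order is the size of a minimum vertex cut in an auxiliary graph [6, Appendix E.1, Theorem 16]. This would extend trek separation to all orders.

Several related results are known. Robeva and Seby [15] describe vanishing hyperdeterminants of cumulant tensors by systems of multi-treks, and note that the corresponding separation condition is only sufficient. Schkoda and Drton [16] bound the ranks of stacked cumulant flattenings. Schkoda, Robeva and Drton [17] determine such ranks for two observed variables, and their result is used in recent algorithms [4]. Ranks of submatrices of $B$ itself have both cut and matching descriptions [5]. We know of no earlier hardness result for generic cumulant ranks, and none that excludes a general class of criteria.

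Our contributions are these. **1)** We give a smallest counterexample to the cut formula, attained bounds that replace it, and conditions under which it holds. The identifiability results and the stopping rule of [6] are unaffected. **2)** We prove that stacked cumulant ranks encode arbitrary symbolic linear systems. **3)** We derive two unconditional impossibility theorems for graphical criteria, and a complexity barrier that applies to every efficiently checkable criterion.

## 2 Motivation: Vertex Cuts and Higher-Order Information

A *query* is a triple $(G,Z,Y)$ with $Z,Y\subseteq V$ disjoint. Write $\varphi_a^{(l)}$ for the $l$-th cumulant of $\tilde E_a$.

**Definition 1 (Stacked cumulants [6]).** The matrix $\Psi^{(k)}$ stacks the $Z\times Y$ matrices $\mathcal C^{(2)},\dots,\mathcal C^{(k)}$ vertically, where

$$\mathcal C^{(l)}_{z,y}=\operatorname{cum}(\underbrace{X_z,\dots,X_z}_{l-1},X_y)=\sum_{a\in V}B_{z,a}^{\,l-1}\,\varphi^{(l)}_a\,B_{y,a}.\tag{1}$$

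Measurement error does not enter (1), because $z\neq y$. Let $\rho_k$ be the rank of $\Psi^{(k)}$ when the edge weights and noise cumulants are independent indeterminates. Attainable cumulant vectors contain an open set, so this is the rank under the genericity assumption of [6].

**Definition 2 (Cut value [6]).** Take $G$ and $k-1$ copies of $G$ with all edges reversed. Add an edge from each copy of a vertex to its original. Let $\kappa_k$ be the size of a minimum vertex cut from the copies of $Z$ to the original $Y$.

The formula stated in [6] is $\rho_k=\kappa_k$.

**Example 1 (Failure on eight vertices).** Take the edges

$$y_1,y_2,y_5\to z_1,\qquad y_3,y_4,y_5\to z_2,\qquad z_1,z_2\to z_3,$$

with $Z=\{z_1,z_2,z_3\}$ and $Y=\{y_1,\dots,y_5\}$. The copies of $z_1$ and $z_2$ form a cut, so $\kappa_3\le4$. Set all weights and variances to one, and give $y_1,\dots,y_5$ the third cumulants $1,2,1,2,1$. Then

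$$\Psi^{(3)}=\begin{bmatrix}1&1&0&0&1\\0&0&1&1&1\\1&1&1&1&2\\1&2&0&0&1\\0&0&1&2&1\\1&2&1&2&4\end{bmatrix}.$$

Its rows satisfy $r_4-r_1=e_2$, $r_5-r_2=e_4$ and $r_6-r_4-r_5=2e_5$. Together with $r_1$ and $r_2$ these span $\mathbb R^5$, so $\rho_3=5$.

The extra rank comes from the cross term between the two paths from $y_5$ to $z_3$. Such terms can dominate.

**Example 2 (A bottleneck).** Take three layers $Y\to S\to Z$, with all edges between consecutive layers. Let $|S|=s$ and $|Y|=|Z|=\binom{s+k-1}{k-1}$. Then $\kappa_k\le(k-1)s$, whereas $\rho_k=\binom{s+k-1}{k-1}-1$ (Appendix A.1).

These examples suggest two repairs. One could charge a separator a nonlinear function of its size. One could also cut a graph whose nodes are pairs or longer tuples of vertices, so that it records cross terms. Section 4 shows that neither approach can give an exact criterion.

## 3 Ranks of Stacked Cumulants

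### 3.1 Notations

We write $M^{\circ m}$ for the entrywise $m$-th power of a matrix, and $\operatorname{Anc}(Z)$ for the ancestors of $Z$, including $Z$ itself. Paths may consist of one vertex.

A *trek* is a pair of directed paths with a common start, the first ending in $Z$ and the second in $Y$. A pair $(S_Z,S_Y)$ is *t-separating* if, in every trek, the first path meets $S_Z$ or the second meets $S_Y$.

For generic weights, $\operatorname{TIN}(Z,Y)=\operatorname{rank}B_{Y,\operatorname{Anc}(Z)}$ [6, Theorem 1]. All proofs are in Appendix A.

### 3.2 What Trek Separation Still Determines

**Theorem 1 (Bounds by trek separation).** *For every query and $k\ge2$, with minima over t-separating pairs,*

$$\kappa_k=\min\big\{(k-1)|S_Z|+|S_Y|\big\}\ \le\ \rho_k\ \le\ \min\Big\{\tbinom{|S_Z|+k-1}{k-1}-1+|S_Y|\Big\}.$$

*Moreover, $\rho_k=\kappa_k$ if $k=2$, or $|Z|\le2$, or $|Y|\le4$, or $G$ has at most one directed path between any two vertices.*

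Thus Example 1 has the fewest possible vertices, and Example 2 attains the upper bound. The cut formula is valid for the queries with $|Z|=1$ that [6] uses to order the variables. The stopping rule of [6], which is justified there by the cut formula, has a direct proof for all queries.

**Proposition 1 (Stopping rule).** *We have $\rho_k\le\operatorname{TIN}(Z,Y)$. If the inequality is strict, then $\rho_{k+1}>\rho_k$.*

### 3.3 Encoding Linear Systems in Causal Graphs

Each edge of a causal graph has its own free weight, so the graph appears unable to specify a constant or to repeat a variable. Cross terms allow it to do both.

**Definition 3 (Labelled system).** A labelled system $\mathcal S$ has unknowns $(v_t)_{t\in T}$ with $T\ne\emptyset$, a label map $\ell:T\to L$, and a set $I$ of equations. Each $i\in I$ has a set $T_i\subseteq T$ and a type $\sigma(i)\in\{0,1\}$, and reads

$$\sum_{t\in T_i}x_{\ell(t)}^{\sigma(i)}\,v_t=0 .$$

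Here $(x_\lambda)_{\lambda\in L}$ are indeterminates. Equations of type 0 are *plain*, and those of type 1 are *weighted*. The *nullity* $\nu(\mathcal S)$ is the dimension of the solution space over $\mathbb R(x)$. The *size* is $|T|+|L|+|I|+\sum_i|T_i|$.

**Definition 4 (Encoded query).** Fix $k\ge3$. Put $U_1=\{o_0,o_1\}\sqcup I$ and $U=U_1\sqcup T$. The *core* consists of the vertices $U$ and

- a vertex $h_\lambda$ with parents $o_0,o_1$, for each $\lambda\in L$;
- a vertex $h_i$ with parents $o_{\sigma(i)},i$, for each $i\in I$;
- a vertex $h$ with parent set $T$.

Define two sets of pairs of core vertices:

$$\begin{aligned}C&=\{(o_0,t),(o_1,t):t\in T\}\cup\{(i,t):i\in I,\ t\in T_i\},\\ R&=\{(h_{\ell(t)},t):t\in T\}\cup\{(h_i,t):i\in I,\ t\in T_i\}\cup\{(i,h):i\in I\}.\end{aligned}$$

To obtain the DAG $G_k(\mathcal S)$, add

- $k-1$ roots with the single child $u$, for each $u\in U$;
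- $\binom{k-1}{2}$ roots with children $u,t$, for each $(u,t)\in C$;
- $k-2$ leaves with parents $w,w'$, for each $(w,w')\in R$.

Let $Y$ be the set of added roots, and let $Z$ contain all other vertices.

**Theorem 2 (Universality).** *The DAG $G_k(\mathcal S)$ has $O(k^2\operatorname{size}(\mathcal S))$ vertices and edges. Its directed paths have at most three edges, and any two vertices are joined by at most two directed paths. Its query satisfies*

$$\operatorname{TIN}(Z,Y)=|Y|,\qquad \rho_k=|Y|-\tbinom{k-1}{2}\,\nu(\mathcal S).$$

The proof removes the pure powers from (1), leaving a submatrix of a Kronecker product whose kernel is the solution space of $\mathcal S$. Related submatrices of generic Kronecker products are studied in connection with tensor codes and matrix completion [2].

Call a query *$k$-deficient* if $\rho_k<|Y|$. For an encoded query, this means exactly that the stack has not reached $\operatorname{TIN}(Z,Y)$ at order $k$.

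## 4 Lower Bounds for Graphical Criteria

### 4.1 Separating Sets and Trek Systems

A monadic second-order (MSO) formula may quantify over vertices, edges and sets of these. It may refer to the heads and tails of edges and to membership in $Z$ and $Y$. This language expresses d-separation, t-separation and disjointness of path systems.

**Definition 5 (Separation criterion and packing formula).** Let $\psi(S_1,\dots,S_q)$ be an MSO formula. A *separation criterion* consists of $\psi$ and an arbitrary set $\mathcal A\subseteq\mathbb N^q$. It accepts a query if some sets satisfying $\psi$ have $(|S_1|,\dots,|S_q|)\in\mathcal A$. A *packing formula* is an expression $\max\{\sum_jc_j|S_j|:\psi\}$ with real constants $c_j$.

At order two both exist. Deficiency is witnessed by a t-separating pair of total size below $|Y|$, and $\rho_2$ is the largest size of a trek system without sided intersection [19].

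**Theorem 3 (No separation criterion).** *Let $k\ge3$. Even among encoded queries, no separation criterion accepts exactly the $k$-deficient ones, and no packing formula always equals $\rho_k$.*

In particular, no identity $\rho_k=\min\{F(|S_1|,\dots,|S_q|):\psi\}$ holds, whatever the function $F$. Indeed, adding $Y$ as a further set would turn such an identity into a separation criterion. The proof makes the rank compare two large integers across a separator of constant size. It then uses a standard gluing argument, in the spirit of [11].

### 4.2 Vertex Cuts in Lifted Graphs

Two tuples of at most $M$ vertices, possibly in different queries, have the same *$M$-type* if they satisfy the same $M$-variable first-order formulas with counting quantifiers. Two queries are *$M$-equivalent* if their empty tuples have the same $M$-type. This is the equivalence tested by the $(M-1)$-dimensional Weisfeiler–Leman algorithm [3].

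**Definition 6 (Lifted cut criterion).** A lifted cut criterion of dimension $r$ has a finite index set $J$. From a query it builds a directed graph on $J\times V^r$, with sources, sinks and nonnegative node weights, subject to two conditions:

1. The weight of $(j,a)$, and whether it is a source or a sink, depend only on $j$ and the $2r$-type of $a$.
2. The presence of an arc $(j,a)\to(j',a')$ depends only on $j,j'$ and the $2r$-type of $(a,a')$.

Its value is the minimum weight of a vertex cut from the sources to the sinks.

The rules may depend on $|V|$ and need not be computable. Definition 2 has dimension one, and a graph that follows two paths simultaneously has dimension two.

**Theorem 4 (Linear dimension is necessary).** *For every $k\ge3$ there is $\varepsilon>0$ such that, for infinitely many $N$, there are two $\lfloor\varepsilon N\rfloor$-equivalent encoded queries on $N$ vertices with different $\rho_k$. Any lifted cut criterion that computes $\rho_k$ on both has dimension greater than $\varepsilon N/2$.*

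The bound is optimal up to the constant, because $N$-equivalence determines an $N$-vertex query up to isomorphism. The proof uses the parity construction of Cai, Fürer and Immerman [3], with the parity appearing as the sign in a polynomial identity.

### 4.3 Efficiently Checkable Criteria

Symbolic determinant identity testing (SDIT) asks whether a square matrix of integers and variables has identically zero determinant. Kabanets and Impagliazzo [10] proved that if SDIT is in NP, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.

**Theorem 5 (Equivalence with identity testing).** *For each fixed $k\ge3$, deciding $k$-deficiency is polynomial-time many-one equivalent to SDIT. Hardness holds on encoded queries. Hence polynomial-size, polynomial-time checkable certificates for $k$-deficiency would imply one of the two lower bounds above.*

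This is a barrier to proving a criterion, and does not assert that none exists. Substituting random integers computes $\rho_k$ in randomized polynomial time.

The hardness persists if slices are replaced by flattenings, the kind of matrix used in [16, 17].

**Proposition 2 (Flattenings).** *Computing the generic rank of the matrix $\big(\operatorname{cum}(X_z,X_{z'},X_y)\big)$, with rows $(z,z')\in Z^2$ and columns $y\in Y$, is SDIT-hard.*

## 5 Conclusion and Discussions

For stacked cumulants, the vertex cut formula is exact at order two, and at all orders when directed paths are unique. At order three with two paths, the rank already encodes arbitrary symbolic matrices, and neither separation criteria nor lifted cuts of sublinear dimension describe it.

Two questions remain open. **1)** Theorem 1 determines $\rho_k$ only up to a polynomial. Can a graphical quantity approximate it within a constant factor? **2)** Our hard queries have large $Z$. Is there a simple exact criterion for each fixed $|Z|\ge3$?

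## References

[1] M. Anderson, A. Dawar, B. Holm. Solving linear programs without breaking abstractions. *J. ACM*, 2015.

[2] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, Z. Zhang. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. Preprint, 2024.

[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[4] M. Cai, H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984.

[5] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026.

[6] H. Dai, P. Spirtes, K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022. arXiv:2210.11021.

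[7] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[8] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.

[9] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

[10] V. Kabanets, R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 2004.

[11] T. Kotek, J. A. Makowsky. Connection matrices and the definability of graph parameters. *Logical Methods in Computer Science*, 2014.

[12] L. Lovász. Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.*, 1989.

[13] M. Mahajan, V. Vinay. Determinant: combinatorics, algorithms, and complexity. *Chicago J. Theoret. Comput. Sci.*, 1997.

[14] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic*, 2004.

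[15] E. Robeva, J.-B. Seby. Multi-trek separation in linear structural equation models. *SIAM J. Appl. Algebra Geom.*, 2021.

[16] D. Schkoda, M. Drton. Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585.

[17] D. Schkoda, E. Robeva, M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

[18] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[19] S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

[20] L. Valiant. Completeness classes in algebra. *STOC*, 1979.

## A Proofs of Main Results

Ranks are taken over the field of rational functions in all parameters.

### A.1 Proof of Theorem 1

The first lemma is the usual algebraic form of matroid intersection; see [12].

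**Lemma 1.** *The rank $\rho_k$ is the maximum of $\sum_m|J_m|$ over disjoint sets $J_1,\dots,J_{k-1}\subseteq V$ such that each $B_{Z,J_m}^{\circ m}$, and also $B_{Y,\bigcup_m J_m}$, has independent columns.*

*Proof.* By (1), $\Psi^{(k)}=P\Phi Q^\top$. Here $P$ is block diagonal with blocks $B_{Z,V}^{\circ m}$, $Q=[B_{Y,V}\ \cdots\ B_{Y,V}]$, and $\Phi$ is diagonal with entries $\varphi_a^{(m+1)}$. In the Cauchy–Binet expansion of a minor, different column sets of $P$ and $Q$ contribute different monomials in the entries of $\Phi$. Hence the rank is the largest size of a column set independent in both $P$ and $Q$. Independence in $Q$ forces its parts $J_m$ to be disjoint. ∎

**The cut value.** A set of nodes in Definition 2 consists of a set $S_Y$ in $G$ and a set $S_m$ in each reversed copy. It is a cut exactly when every $(S_m,S_Y)$ is t-separating. Replacing each $S_m$ by a smallest one among them gives the formula for $\kappa_k$.

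**Lower bound.** Say that $J$ is *linked* to $Z$ if there are $|J|$ vertex-disjoint directed paths from $J$ to $Z$. By Menger's theorem, $\kappa_k$ is the maximum of $\sum_m|J_m|$ over disjoint sets that are each linked to $Z$ and whose union is linked to $Y$.

Given a linkage from $J$ to $Z$, put weight one on its edges and zero elsewhere. Then $B_{Z,J}^{\circ m}$ contains an identity matrix of order $|J|$, so its columns are generically independent. The same applies to $Y$. Lemma 1 gives $\rho_k\ge\kappa_k$.

**Upper bound.** Fix a t-separating pair. For each vertex $a$, either all paths from $a$ to $Z$ meet $S_Z$, or all paths from $a$ to $Y$ meet $S_Y$. Split the sum (1) into two parts accordingly.

In the first case, cutting each path at its first vertex in $S_Z$ shows that $B_{Z,a}$ lies in the column space of $B_{Z,S_Z}$. So $B_{Z,a}^{\circ m}$ lies in the span of the $\binom{|S_Z|+m-1}{m}$ entrywise monomials of degree $m$ in those columns. Summing over $m=1,\dots,k-1$, the first part has rank at most $\binom{|S_Z|+k-1}{k-1}-1$. In the second case $B_{Y,a}$ lies in the column space of $B_{Y,S_Y}$, so the second part has rank at most $|S_Y|$.

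**Equality cases.** For $k=2$ the bounds coincide. Suppose $k\ge3$, $|Y|\le4$ and $\rho_k>\kappa_k$. Then $\kappa_k\le3$, so a pair attaining $\kappa_k$ has $|S_Z|\le1$. The two costs agree on that pair, a contradiction.

For the other cases it suffices to show that independence of the columns of $B_{Z,J}^{\circ m}$ forces $J$ to be linked to $Z$. For $m=1$ and any weights, this is the Lindström–Gessel–Viennot lemma (see [19]). If paths are unique, $B^{\circ m}$ is the path matrix for the $m$-th powers of the weights, so the lemma applies to it. If $|Z|\le2$, dependence among columns means that one is zero, two are proportional, or there are more than two. Entrywise powers preserve each of these conditions, so the claim reduces to $m=1$. ∎

**Verification of Example 2.** Here $B_{z,y}=\langle p_z,q_y\rangle$ for generic vectors $p_z,q_y$ of length $s$. By the multinomial theorem, $B_{Z,Y}^{\circ m}=M_ZDM_Y^\top$. The matrix $D$ is diagonal and invertible, and $M_Z,M_Y$ evaluate the $n_m=\binom{s+m-1}{m}$ monomials of degree $m$ at these vectors. Monomials are linearly independent, so any $n_m$ rows of $M_Z$ or $M_Y$ are independent. Thus any $n_m$ columns of $B_{Z,Y}^{\circ m}$ form a basis of its column space. Lemma 1 gives $\rho_k=\sum_{m=1}^{k-1}n_m=|Y|-1$.

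### A.2 Proof of Proposition 1

By (1), the row space of $\Psi^{(k)}$ lies in the span of the vectors $B_{Y,a}^\top$ with $a\in\operatorname{Anc}(Z)$. This span has dimension $\operatorname{TIN}(Z,Y)$. If the inclusion is strict, choose such an $a$ with $B_{Y,a}^\top$ outside the row space, and choose a descendant $z\in Z$ of $a$. Specialize $\varphi^{(k+1)}$ to the indicator of $a$. The new row $B_{z,a}^kB_{Y,a}^\top$ raises the rank. Specialization cannot increase rank, so $\rho_{k+1}>\rho_k$. ∎

### A.3 Proof of Theorem 2

The core has two sides with no edges between them: $T\cup\{h\}$ and the rest. Each pair in $C\cup R$ has one vertex on each side, and paths in the core have at most one edge. This gives the claims about paths, and the size bound follows by counting. Since $Y\subseteq\operatorname{Anc}(Z)$ and $B_{Y,Y}$ is the identity, $\operatorname{TIN}(Z,Y)=|Y|$.

**Step 1: the Kronecker submatrix.** For integers $s,s'\ge1$, define the $R\times C$ matrix

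$$K_{s,s'}\big[(w,w'),(u,t)\big]=B_{w,u}^{\,s}\,B_{w',t}^{\,s'} .$$

For a vector $\theta$ indexed by $C$, the equations $K_{1,1}\theta=0$ are

$$\begin{aligned}\alpha_{\ell(t)}\theta_{o_0,t}+\beta_{\ell(t)}\theta_{o_1,t}&=0&&(t\in T),\\ \gamma_i\theta_{o_{\sigma(i)},t}+\delta_i\theta_{i,t}&=0&&(i\in I,\ t\in T_i),\\ \textstyle\sum_{t\in T_i}\eta_t\theta_{i,t}&=0&&(i\in I).\end{aligned}$$

Here $\alpha_\lambda,\beta_\lambda$ are the weights into $h_\lambda$, $\gamma_i,\delta_i$ are those into $h_i$, and $\eta_t$ are those into $h$.

Put $x_\lambda=-\alpha_\lambda/\beta_\lambda$ and $v_t=\eta_t\theta_{o_0,t}$. The first two families determine $\theta$ uniquely from $v$. The third becomes

$$-\frac{\gamma_i}{\delta_i}\sum_{t\in T_i}x_{\ell(t)}^{\sigma(i)}v_t=0 .$$

The $x_\lambda$ are algebraically independent, so $K_{1,1}$ has rank $r_0:=|C|-\nu(\mathcal S)$. Passing to $K_{s,s'}$ replaces each weight by a positive power of itself, which preserves algebraic independence. Hence every $K_{s,s'}$ has rank $r_0$.

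**Step 2: one entrywise power.** Fix $1\le m\le k-1$. In $B_{Z,Y}^{\circ m}$, subtract from each row $z\notin U$ the combination $\sum_{u\in U}B_{z,u}^m\cdot(\text{row }u)$.

The column of a root with the single child $u$ becomes a nonzero multiple of $e_u$. Now let $y$ be a root attached to $(u,t)\in C$, with weights $a_y,b_y$. Its entry in a row $z\notin U$ becomes

$$(a_yB_{z,u}+b_yB_{z,t})^m-(a_yB_{z,u})^m-(b_yB_{z,t})^m .$$

This is zero if $z$ is in the core, since then $B_{z,u}B_{z,t}=0$. If $z$ is a leaf attached to $(w,w')\in R$, with weights $c_z,d_z$, it equals

$$\sum_{s=1}^{m-1}c_z^sd_z^{m-s}\cdot\tbinom ms K_{s,m-s}\big[(w,w'),(u,t)\big]\cdot a_y^sb_y^{m-s}.$$

The block indexed by the leaves and the two-child roots is therefore zero for $m=1$, and otherwise factors as

$$\Gamma\cdot\Big(\bigoplus_{s=1}^{m-1}\tbinom msK_{s,m-s}\Big)\cdot\Delta .$$

Up to reordering, $\Gamma$ is block diagonal, with one block $(c_z^sd_z^{m-s})_{z,s}$ for each pair in $R$. These are scaled Vandermonde matrices with $k-2\ge m-1$ rows, so $\Gamma$ has full column rank. Likewise $\Delta$ has one block $(a_y^sb_y^{m-s})_{s,y}$ for each pair in $C$, and any $m-1$ columns of a block form an invertible matrix. Consequently

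$$\operatorname{rank}B_{Z,Y}^{\circ m}=|U|+(m-1)r_0 .$$

This rank is attained on any column set containing one single-child root for each $u\in U$ and $m-1$ roots for each pair in $C$.

**Step 3: stacking.** Such column sets can be chosen disjoint for $m=1,\dots,k-1$, because $\sum_m(m-1)=\binom{k-1}2$. As $Y$ consists of roots, $B_{Y,a}$ is $e_a$ for $a\in Y$ and zero otherwise. Lemma 1 now gives

$$\rho_k=\sum_{m=1}^{k-1}\operatorname{rank}B_{Z,Y}^{\circ m}=(k-1)|U|+\tbinom{k-1}2r_0=|Y|-\tbinom{k-1}2\nu(\mathcal S).\qquad∎$$

### A.4 Proof of Theorem 3

**Lemma 2 (Multiplication).** *For every integer $a\ne0$ there is a system $\mathcal M_a$ of plain equations, of size $O(1+\log|a|)$, with two distinguished unknowns $v_{\rm in},v_{\rm out}$ and the following property. Each value of $v_{\rm in}$ extends to exactly one solution, and that solution has $v_{\rm out}=a\,v_{\rm in}$.*

*Proof.* A plain equation can define a new unknown as the negative of an earlier unknown, or as the negative of the sum of two distinct earlier unknowns. So we can negate, copy, add and double at constant cost. Follow the binary expansion of $|a|$, and negate if necessary. ∎

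For $a,b\in\{1,\dots,2^n\}$, let $\mathcal S_{a,b}$ be the union of copies of $\mathcal M_a$ and $\mathcal M_b$ that share only the unknowns $v_{\rm in}$ and $v_{\rm out}$. Use a single label. The nullity is one if $a=b$ and zero otherwise. By Theorem 2, $G_{a,b}:=G_k(\mathcal S_{a,b})$ is $k$-deficient exactly when $a=b$.

This graph is the union of a left half $G_k(\mathcal M_a)$ and a right half $G_k(\mathcal M_b)$, each of size $O(n)$. Their intersection is the fixed graph that encodes two unknowns and no equations. Name its vertices and edges by constants.

We use the Feferman–Vaught theorem for MSO [14] in the following form. For a fixed finite vocabulary and quantifier rank, there are finitely many MSO theories. If two structures overlap exactly in their named elements, the theory of their union is determined by their two theories. We take the quantifier rank of $\psi$, and treat $S_1,\dots,S_q$ as additional predicates.

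**Separation criteria.** Suppose $(\psi,\mathcal A)$ is exact. For each $a$, choose accepting sets in $G_{a,a}$. Record the theory of the left half with these sets, and the sizes of their restrictions to that half. There are $O(n^q)$ possible records. For large $n$, two values $a\ne a'$ have the same record.

In $G_{a,a}$, replace the left half and its sets by those chosen for $a'$. The sets agree on the overlap, since the theory records membership of the named elements. The formula $\psi$ remains true, and all total sizes are unchanged. So $G_{a',a}$ is accepted, although it is not deficient.

**Packing formulas.** For each $a$, record the number of $Y$-vertices in the left half. Also record, for each theory, the size vector of a choice of sets in that half that maximizes $\sum_j c_j|S_j|$ among choices with that theory, or record that there is no such choice. There are polynomially many records, so again two values $a\ne a'$ share one.

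By the Feferman–Vaught theorem, the packing formula has the same value on $G_{a,a}$ and $G_{a',a}$. These queries have the same $|Y|$, but only the first is deficient. So their ranks differ. ∎

### A.5 Proof of Theorem 4

We use Hella's game [8], played on two queries of equal size with $M$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Two tuples have the same $M$-type exactly when, starting with pebbles on them, Duplicator can keep the pebbled map a partial isomorphism forever.

The next lemma is a form of the known definability of minimum cuts in counting logic [1]. We prove it by the averaging argument of [7].

**Lemma 3.** *A lifted cut criterion of dimension $r$ has the same value on $2r$-equivalent queries.*

*Proof.* Group the nodes $(j,a)$ into classes by $j$ and the $2r$-type of $a$. Suppose $a,a'$ have the same type and have length $0$ or $r$. Playing $r$ rounds with unused pebbles gives a bijection $b\mapsto b'$ of $r$-tuples such that $(a,b)$ and $(a',b')$ have the same type. Hence each class has the same size in both queries. Also, all nodes of a class, in either query, have the same numbers of in-neighbours and out-neighbours in each class.

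By max-flow min-cut duality, the value is the minimum of $\sum_p\operatorname{weight}(p)\,y_p$ over $y\ge0$ and real potentials $d$ satisfying

$$d_p\le y_p\ \ (p\text{ a source}),\qquad d_{p'}\le d_p+y_{p'}\ \ (p\to p'),\qquad d_p\ge1\ \ (p\text{ a sink}).$$

Average an optimal solution over each class. The objective and the source and sink constraints are preserved. The arcs from one class to another form a biregular relation, so averaging their constraints shows that the class averages satisfy them too. The averaged solution transfers to the other query with the same objective. The lemma follows by symmetry. ∎

**The systems.** For some $\varepsilon_0>0$ and infinitely many $n$, there is a cubic graph $H$ on $n$ vertices in which every set $S$ of at most $n/2$ vertices has at least $\varepsilon_0|S|$ outgoing edges [9]. Summing this bound over components shows that deleting fewer than $\varepsilon_0n/2$ edges leaves a component with more than $n/2$ vertices. Call it the *large* component.

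Form two words of length $3n$ over $E(H)$, each divided into blocks. Word 1 has a block for each vertex, listing its three edges. Word 2 has a block for each edge, listing that edge twice. Let $e(c,j)$ be letter $j$ of word $c$. For $g\in\mathbb F_2^{V(H)}$, put $g(c,j)=g_v$ if $c=1$ and $j$ ends the block of $v$. Put $g(c,j)=0$ otherwise.

Take unknowns $u_{c,j,\alpha}$ for $c\in\{1,2\}$, $0\le j\le3n$ and $\alpha\in\mathbb F_2$. Identify $u_{1,j,\alpha}$ with $u_{2,j,\alpha}$ for $j=0$ and for $j=3n$. Impose $u_{1,0,0}+u_{1,0,1}=0$ and, for each $c$, each $j\ge1$ and each $\beta\in\mathbb F_2$,

$$x_\star\,u_{c,j,\beta}+\sum_{\alpha\in\mathbb F_2}x_{e(c,j),\,\alpha+\beta+g(c,j)}\,u_{c,j-1,\alpha}=0.\tag{2}$$

To make this a labelled system $\mathcal S_g$, give each term $x_\lambda u$ in (2) its own unknown $v_t$, with label $\lambda$ and the plain equation $v_t+u=0$. Replace (2) by the weighted equation on its three new unknowns. Label each $u$ by $\star$. The nullity is unchanged, the size is $O(n)$, and only the label map depends on $g$.

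The initial vector $(u_{1,0,0},u_{1,0,1})$ is a multiple of $(1,-1)$. By (2), step $(c,j)$ multiplies such a vector by

$$-(-1)^{g(c,j)}\,\frac{x_{e,0}-x_{e,1}}{x_\star},\qquad e=e(c,j).$$

Every edge occurs twice in each word. So the products along the two words are nonzero and differ by the factor $(-1)^{\sum_vg_v}$. Both words must end at the same vector. Hence $\nu(\mathcal S_g)=1$ if $\sum_vg_v=0$ in $\mathbb F_2$, and $\nu(\mathcal S_g)=0$ otherwise.

Write $G_g=G_k(\mathcal S_g)$, and index the leaves attached to $(h_{\ell(t)},t)$ by $t$ and a copy number. All $G_g$ then have the same vertex set, of size $N=O(k^2n)$, and the same $Z$ and $Y$. Fix a vertex $v_0$ of $H$. By Theorem 2, $G_0$ and $G_{\mathbf 1_{v_0}}$ have different $\rho_k$.

**Symmetries.** For $f\in\mathbb F_2^{E(H)}$, let $\partial f(v)=\sum_{e\ni v}f(e)$. Put $s_f(c,j)=0$ if $j=0$ or $j$ ends a block. Otherwise let $s_f(c,j)$ be the sum of $f$ over the letters of the current block, up to and including letter $j$. Consider the map

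$$u_{c,j,\alpha}\mapsto u_{c,j,\alpha+s_f(c,j)},\qquad x_{e,\alpha}\mapsto x_{e,\alpha+f(e)},\qquad x_\star\mapsto x_\star .$$

The quantity $s_f(c,j-1)+s_f(c,j)+f(e(c,j))$ is zero unless $j$ ends a block. At the end of the block of a vertex $v$ it is $\partial f(v)$, and at the end of a block of word 2 it is zero. Thus the map sends the equations (2) for $g$, term by term, to those for $g+\partial f$.

Keeping the copy numbers of roots and leaves fixed, we obtain isomorphisms $\pi_f:G_g\to G_{g+\partial f}$. They define an action of $\mathbb F_2^{E(H)}$ on the common vertex set that does not depend on $g$.

Assign each vertex a *support* of at most three edges of $H$:

- The vertex $h_\lambda$ with $\lambda=(e,\alpha)$ has support $\{e\}$.
- A vertex indexed by an interior unknown, a term, an equation, or an equation–unknown incidence of a block has the edges of that block as its support.
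- All other vertices are fixed by every $\pi_f$ and have empty support.

Supports are constant on orbits, and $\pi_f(a)$ depends only on the restriction of $f$ to the support of $a$. Moreover, $G_0$ and $G_{\mathbf 1_v}$ differ only in edges into leaves whose support consists of the three edges at $v$.

**Duplicator's strategy.** Let $3M<\varepsilon_0n/2$, and play on $G_0$ and $G_{\mathbf 1_{v_0}}$. Let $F$ be the union of the supports of the pebbled vertices. Duplicator maintains $f$ and $v$ such that

1. $\partial f=\mathbf 1_{v_0}+\mathbf 1_v$;
2. every pebbled pair has the form $(a,\pi_f(a))$;
3. $v$ lies in the large component of $H-F$.

Initially take $f=0$ and $v=v_0$. By condition 3, $F$ does not contain all three edges at $v$, so $G_0$ and $G_{\mathbf 1_v}$ agree on the pebbled vertices. By condition 1, $\pi_f$ maps $G_{\mathbf 1_v}$ isomorphically to $G_{\mathbf 1_{v_0}}$. The pebbled map is therefore a partial isomorphism.

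When a pair is lifted, $F$ can only shrink, and the conditions persist. For each orbit $O$, with support $F_O$, choose $v_O$ in the large component of $H-(F\cup F_O)$. This component is contained in the large component of $H-F$, so there is a path from $v$ to $v_O$ avoiding $F$. Let $f_O$ be $f$ plus the indicator of that path.

Duplicator plays the bijection that acts as $\pi_{f_O}$ on each orbit $O$. If Spoiler chooses a vertex of $O$, the three conditions hold for $(f_O,v_O)$, because $f_O$ agrees with $f$ on $F$.

The two queries are thus $M$-equivalent for every $M<\varepsilon_0n/6$. Since $N=O(k^2n)$, the theorem follows from Lemma 3. ∎

### A.6 Proof of Theorem 5

**Hardness.** Given an SDIT instance, multiply each constant entry by a new variable $x_0$. This homogenizes the determinant and preserves whether it vanishes identically. Each nonzero entry now has the form $a_{ij}x_{\lambda(i,j)}$ with $a_{ij}$ an integer.

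Introduce an unknown $v_j$ for each column. For each nonzero entry, use Lemma 2 to define $v_{ij}=a_{ij}v_j$, and give $v_{ij}$ the label $\lambda(i,j)$. Label the other unknowns arbitrarily. For each row $i$, add the weighted equation on its unknowns $v_{ij}$. The nullity of this system is the nullity of the matrix. By Theorem 2, the encoded query is $k$-deficient exactly when the determinant is identically zero.

**Reduction to SDIT.** The parameters are real, so a query is $k$-deficient exactly when $\det(\Psi^{(k)\top}\Psi^{(k)})$ vanishes identically. Each entry of $B$ is a path sum, that is, the value of an algebraic branching program. Such programs are closed under sums and products with additive size, so by (1) each entry of $\Psi^{(k)\top}\Psi^{(k)}$ has a polynomial-size program.

The determinant has a polynomial-size branching program [13], into which we substitute these programs. Finally, a branching program can be rewritten as the determinant of a polynomial-size matrix of integers and variables [20]. All these constructions take polynomial time. The last assertion of the theorem follows from [10]. ∎

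### A.7 Proof of Proposition 2

Let $\mathcal S$ be a labelled system with $|T|\ge2$. Take its core with all edges reversed, and put $Z=U$. Let $Y$ consist of one new root above each core vertex, and one new root above each pair in $R\cup((U_1\times T)\setminus C)$.

For a vertex $a$, put $b_a=\sum_{u\in U}B_{u,a}\xi_u$, a linear form in formal variables $\xi_u$. Column $y$ of the flattening represents the quadratic form $\varphi_y^{(3)}b_y^2$. The column space is therefore spanned by the squares $b_w^2$ of the core vertices and the products $b_wb_{w'}$ of the chosen pairs.

The span of the squares has the basis

$$\xi_u^2\ \ (u\in U),\qquad \xi_{o_0}\xi_{o_1},\qquad \xi_{o_{\sigma(i)}}\xi_i\ \ (i\in I),\qquad b_h^2 .$$

None of these contains a monomial $\xi_u\xi_t$ with $(u,t)\in U_1\times T$, whereas the products contain only such monomials. The pairs in $(U_1\times T)\setminus C$ supply their monomials individually. Modulo these, the products for $R$ are the rows of $K_{1,1}$. By Step 1 of Appendix A.3, the rank of the flattening is

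$$\big(|U|+|I|+2\big)+\big(|U_1||T|-|C|\big)+\big(|C|-\nu(\mathcal S)\big).$$

This determines $\nu(\mathcal S)$, which is SDIT-hard to compute by Appendix A.6. ∎
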